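\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\by}{{\bf y}}
\newcommand{\rw}{\rightarrow}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{Assumption}{\bf A.}
\newenvironment{prf}{\noindent\textit{Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\begin{frontmatter}

\title{Optimal Bayesian estimation of the parameters of $\alpha$-stable distributions with a small index: phase transitions in $\alpha\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stable distributions with a small index $\alpha$ describe data with extremely heavy tails. Their likelihood is unbounded, and the existing likelihood theory keeps $\alpha$ away from zero. The best accuracy attainable from $n$ observations is determined here for each of the four parameters, uniformly over $0<\alpha\le 1/2$, when the skewness is bounded away from $\pm1$. The posterior distribution under a flat prior is shown to attain the four rates simultaneously, without logarithmic losses. Its limit is then identified for $\alpha\rw0$ at every possible speed. The index, skewness and scale are always asymptotically Gaussian. The location has four regimes, which depend on $\kappa=\lim\alpha\log n$. Its posterior has two atoms if $\kappa=0$, is generated by a Poisson process if $0<\kappa<1$, is generated by a fractional Brownian motion if $1\le\kappa<2-\log(3/2)$, and is Gaussian otherwise. In particular, the Bernstein--von Mises theorem has a sharp threshold at a sample size of $(2e^2/3+o(1))^{1/\alpha}$.
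\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{$\alpha$-stable distributions with a small index}

As the index $\alpha$ of a stable distribution decreases, its tails become heavier and its peak becomes sharper. Values below $1/2$ occur in practice. In the fish displacement data analyzed in \cite{Koblents}, they were found for more than half of the individuals.

We work with Zolotarev's form \cite{Zolotarev} of the characteristic function,
\begin{equation*}
\Phi(u)=\exp\left\{i\mu u-|\sigma u|^\alpha e^{-i\pi\alpha(\rho-1/2)\sgn(u)}\right\},\qquad 0<\alpha<1.
\end{equation*}
Here $\mu$ is the location, $\sigma>0$ is the scale and $\rho$ is the probability that the variable exceeds $\mu$. The parameters of the 0-parameterization used in \cite{Koblents} are
\begin{equation}\label{eqParam}
\beta=\frac{\tan(\pi\alpha(\rho-\frac12))}{\tan(\pi\alpha/2)},\qquad
\gamma=\sigma\cos^{1/\alpha}(\pi\alpha(\rho-\tfrac12)),\qquad
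\delta=\mu+\beta\gamma\tan\frac{\pi\alpha}{2}.
\end{equation}
We write $X$ for a variable with $(\sigma,\mu)=(1,0)$ and $f=f_{\alpha,\rho}$ for its probability density function (pdf). For $0<\rho<1$ this pdf is smooth, positive \cite{Zolotarev} and unimodal \cite{Yamazato}. As $\alpha\rw0$, $|X|^{-\alpha}$ converges in law to an exponential variable \cite{Cressie}, while $f(0)$ grows like $\Gamma(1+1/\alpha)$.

\subsection{Parameter estimation}

DuMouchel \cite{DuMouchel} showed that the likelihood tends to infinity when $\alpha\rw0$ with the location at an observation. He also proved that the maximum likelihood estimator is asymptotically normal under a constraint $\alpha\ge\eps>0$. Matsui \cite{Matsui} obtained asymptotic normality on every compact subset of the interior of the parameter space. These results do not say how large $n$ must be for a given small $\alpha$, or what happens for smaller $n$. Zolotarev \cite{Zolotarev} estimated the index, skewness and scale from signs and logarithmic moments, after removing the location with linear combinations of three observations. We use his statistics to construct tests.

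Koblents, M\'{\i}guez, Rodr\'{\i}guez and Schmidt \cite{Koblents} describe the estimation of all four parameters at low $\alpha$ as an open problem, and single out the range $\alpha<1/2$. They approximate the posterior distribution with a population Monte Carlo scheme. In their simulations with 30 observations, this gives useful estimates of $\alpha$ and $\beta$ where several classical methods fail, but poor estimates of $\gamma$ and $\delta$. Their analysis bounds the Monte Carlo error. It leaves open how accurate the posterior itself is, and whether another procedure could do better.

For a known unimodal pdf, Compton and Valiant \cite{Compton} estimate the location with an error that matches the two-point lower bound for about $n/\log n$ observations. They also show that, in general, the two-point bound cannot be approached when the shape is unknown. The classical theory of non-regular estimation deals with a fixed pdf that has a singularity. A cusp leads to a fractional Brownian limit \cite{Prakasa,IH} and a pole leads to a Poisson limit \cite{IH}. Limits of posterior distributions in non-regular models are studied in \cite{IH,Ghosal}. Stable pdfs have no singularity, so these results do not apply to them directly.

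\subsection{Contributions and organization of the paper}

We determine the optimal accuracy for each parameter uniformly over $0<\alpha\le1/2$, and we prove that the posterior distribution attains it. No relation between $\alpha$ and $n$ is required. We then find the limit of the posterior when $\alpha\rw0$. It turns out that the stable pdf, viewed at the resolution of the sample, has a pole, a cusp or no singularity according to the value of $\alpha\log n$. This single smooth family therefore passes through the Poisson and fractional Brownian limits of \cite{Prakasa,IH} before it becomes regular, and the transition points can be computed exactly.

The error bounds are stated in Section \ref{secAccuracy} and the limit theorem in Section \ref{secShape}. Section \ref{secConclusions} contains the conclusions. All proofs are in the appendices.

\section{Accuracy of Bayesian estimation}\label{secAccuracy}

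\subsection{Bayesian model}

Fix $0<b<1/2$ and let $\theta=(\alpha,\rho,\sigma,\mu)$ range over
$$\Theta=(0,\tfrac12]\times[b,1-b]\times(0,\infty)\times\mbR.$$
The data $\by=(y_1,\ldots,y_n)$ are independent draws from the stable law with parameter $\theta$. We use the prior $d\alpha\,d\rho\,\sigma^{-1}d\sigma\,d\mu$ on $\Theta$. The posterior $\Pi(d\theta'|\by)$ is almost surely (a.s.) proper for $n\ge6$ (Lemma \ref{lemNuisance}). A prime distinguishes its argument from the true value.

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. In the theorems, the constants depend only on $b$.

\subsection{Information about the location}

The information that one observation carries about a shift $r$ is measured by the Hellinger distance $h(r)$, where
$$h^2(r)=\int\left(\sqrt{f(x-r)}-\sqrt{f(x)}\right)^2dx.$$
The \emph{resolution} $r_n$ is the smallest positive solution of $4nh^2(r_n)=1$. For a fixed regular pdf with Fisher information $I$, it is equivalent to $(nI)^{-1/2}$. We define $D_\alpha(0)=0$ and
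\begin{equation*}
D_\alpha(r)=\frac{\int_0^1u^2e^{-2tu^\alpha}du}{\int_0^1e^{-tu^\alpha}du},\qquad t=r^{-\alpha}.
\end{equation*}
We also need the following increasing bijection of $[0,\infty]$:
\begin{equation*}
\psi(s)=\begin{cases}
s,&0\le s\le1,\\
2s-1-\log s,&1\le s\le 3/2,\\
2+2\log s-3\log(3/2),&s\ge3/2.
\end{cases}
\end{equation*}

\begin{theorem}\label{thHellinger}
(a) We have $h^2(r)\asymp D_\alpha(r)$ for all $r>0$, $0<\alpha\le1/2$ and $\rho\in[b,1-b]$.

(b) If $(\alpha,\rho)$ varies with $n$ and $\alpha\log n\rw\kappa\in[0,\infty]$, then $\alpha r_n^{-\alpha}\rw\psi^{-1}(\kappa)$.
\end{theorem}

See \ref{apHellinger} for the proof. The formula for $\psi^{-1}$ changes at $\kappa=1$ and at
$$\kappa_*=\psi(3/2)=2-\log(3/2)\approx1.5945.$$
For $\kappa<1$ the theorem gives $r_n=(\log n+O(1))^{-1/\alpha}$. For $\kappa>\kappa_*$ it gives $r_n^2\asymp 2^{3/\alpha}\Gamma(1/\alpha)/(n\Gamma(3/\alpha))$, which has the usual dependence on $n$.

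\subsection{Optimal error bounds}

We measure errors with the loss
\begin{equation*}
L(\theta,\theta')=\left(\frac{\alpha'}{\alpha}-1\right)^2+(\rho'-\rho)^2+\alpha^2\log^2\frac{\sigma'}{\sigma}+D_\alpha\left(\frac{|\mu'-\mu|}{\sigma}\right).
\end{equation*}

\begin{theorem}\label{thRates}
(a) For every $\eps>0$ there are $K$ and $n_0$, depending only on $\eps$ and $b$, such that
$$\sup_{\theta\in\Theta}\ \mbE_\theta\,\Pi\left(nL(\theta,\theta')>K\,|\,\by\right)\le\eps\qquad\mbox{for all }n\ge n_0.$$
(b) There is $K_0>0$ with the following property. If $\theta,\theta'\in\Theta$ differ in one coordinate and $nL(\theta,\theta')\le K_0$, then the total variation distance between the two laws of $\by$ is at most $1/2$.
\end{theorem}

The proof is in \ref{apRates}. By part (a), the coordinatewise posterior medians have loss $O_P(1/n)$, uniformly on $\Theta$. In the setting of part (b), any estimator errs by at least half the difference between the two values, with probability at least $1/4$ under one of them. Hence each of the four rates is locally minimax around every point of $\Theta$, and it would not improve if the other three parameters were known.

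\section{Asymptotic shape of the posterior distribution}\label{secShape}

\subsection{Limit theorem}

We now let the true parameter depend on $n$.

\begin{Assumption}\label{asSeq}
As $n\rw\infty$, we have $\alpha\rw0$, $\rho\rw\rho_0\in(b,1-b)$ and $\alpha\log n\rw\kappa\in[0,\infty]$.
\end{Assumption}

The prior is flat in the local coordinates
\begin{equation}\label{eqLocal}
\eta=\sqrt n\left(\frac{\alpha'}{\alpha}-1,\ \rho'-\rho,\ \alpha\log\frac{\sigma'}{\sigma}\right)^\top,\qquad v=\frac{\mu'-\mu}{\sigma r_n}.
\end{equation}
Let $\Delta_n$ be the gradient of the log-likelihood with respect to $\eta$ at the true parameter. With $\gamma_E$ denoting Euler's constant, put
$$J=\begin{pmatrix}\pi^2/6+(1-\gamma_E)^2&0&1-\gamma_E\\0&[\rho_0(1-\rho_0)]^{-1}&0\\1-\gamma_E&0&1\end{pmatrix}.$$
For $\kappa>0$, let $s=\psi^{-1}(\kappa)$ and
\begin{equation}\label{eqH}
H=s/2\quad(s<1),\qquad H=s-1/2\quad(1\le s\le3/2),\qquad H=1\quad(s\ge3/2).
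\end{equation}
We define a random function $Z$ as follows.
\begin{itemize}
\item If $0<\kappa<1$, let $\nu(x)=C\sin(\pi s\rho_0)x^{s-1}$ for $x>0$ and $\nu(x)=C\sin(\pi s(1-\rho_0))|x|^{s-1}$ for $x<0$. The constant $C$ is fixed by $4\int(\sqrt{\nu(x-1)}-\sqrt{\nu(x)})^2dx=1$. For a Poisson process $\{\xi_j\}$ with intensity $\nu$,
$$Z(v)=\prod_j\frac{\nu(\xi_j-v)}{\nu(\xi_j)}.$$
\item If $\kappa\ge1$, let $W_H$ be a standard two-sided fractional Brownian motion with Hurst index $H$, and
$$Z(v)=\exp\left\{W_H(v)-|v|^{2H}/2\right\}.$$
When $H=1$, $W_H(v)$ is $v$ times a standard Gaussian variable.
\end{itemize}

\begin{theorem}\label{thLimit}
Let A.\ref{asSeq} hold.

(a) For every $\kappa$, $\Delta_n$ converges in law to $\Delta\sim\mathcal N(0,J)$. The total variation distance between the posterior of $\eta$ and $\mathcal N(J^{-1}\Delta_n,J^{-1})$ tends to zero in probability.

(b) If $\kappa>0$, then $\int Z<\infty$ a.s. The posterior pdf of $(\eta,v)$ converges in law, as a random element of $L^1(\mbR^4)$, to
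$$\mathcal N(\eta;J^{-1}\Delta,J^{-1})\ \frac{Z(v)}{\int Z},$$
where $Z$ and $\Delta$ are independent.

(c) If $\kappa=0$, let $y^-<y^+$ be the two observations that are closest to each other. The posterior of $(\mu'-y^-)/(y^+-y^-)$ converges weakly, in probability, to the law with mass $\rho_0$ at $0$ and mass $1-\rho_0$ at $1$.
\end{theorem}

\begin{corollary}\label{corBvM}
Under A.\ref{asSeq}, the total variation distance from the posterior of $\mu'$ to the set of all Gaussian distributions tends to zero in probability if and only if $\kappa\ge2-\log(3/2)$.
\end{corollary}

Both statements are proved in \ref{apLimit}. The mechanism is the following. At frequencies of order $1/r$, with $\alpha r^{-\alpha}\approx s$, the function $e^{-|u|^\alpha}$ is nearly proportional to $|u|^{-s}$. At scale $r$ the pdf therefore has an apparent singularity of type $|x|^{s-1}$. This is a pole for $s<1$ and a cusp for $s>1$. The cusp dominates the information about $\mu$ as long as $s<3/2$.

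\subsection{Remarks}

The threshold $e^{\kappa_*/\alpha}=(2e^2/3)^{1/\alpha}$ is about $200$ for $\alpha=0.3$, $2900$ for $\alpha=0.2$ and $8\times10^6$ for $\alpha=0.1$. A sample of size 30 corresponds to $\alpha\approx0.47$. These figures are only indicative, because the threshold is sharp on the scale of $\alpha\log n$.

By \eqref{eqParam}, $\beta$ and $\log(\gamma/\sigma)$ are smooth functions of $(\alpha,\rho)$, including at $\alpha=0$. Hence the optimal error is of order $n^{-1/2}$ for $\beta$ and $(\alpha\sqrt n)^{-1}$ for $\log\gamma$. No procedure can estimate the scale with a small relative error unless $n\gg\alpha^{-2}$. The parameter $\delta$ inherits the uncertainty about $\beta\gamma$, while $\mu$ does not. These facts agree with the simulations in \cite{Koblents}, although the prior used there is uniform in $\gamma$ on a bounded interval. They suggest reporting $\mu$, rather than $\delta$, when $\alpha$ is small.

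\section{Conclusions}\label{secConclusions}

We have found the optimal accuracy for the four parameters of a stable law, uniformly over $0<\alpha\le1/2$. The posterior distribution attains it, even though the likelihood has no maximum. We have also identified the limit of the posterior for every value of $\lim\alpha\log n$, and the exact range in which it is Gaussian. The totally skewed laws, $\beta=\pm1$, are not covered. The results concern the exact posterior and do not bound the cost of computing it.

\appendix

\section{Bounds on the density and the scores}

The posterior is equivariant under changes of location and scale. We therefore take the true values to be $(\sigma,\mu)=(1,0)$ in all the proofs. Since $f_{\alpha,\rho}(-x)=f_{\alpha,1-\rho}(x)$, bounds proved for $x>0$ also hold for $x<0$.

Put $c=\cos(\pi\alpha\rho)$, $a=\sin(\pi\alpha\rho)$ and $\bar c=\cos(\pi\alpha(\rho-\frac12))$. Then $a\asymp\alpha$, $1-c\lesssim\alpha^2$, $1-\bar c\lesssim\alpha^2$ and $c^{1/\alpha}\asymp\bar c^{1/\alpha}\asymp1$. Rotating the Fourier inversion integral to the negative imaginary axis gives the classical formula
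\begin{equation}\label{eqLaplace}
f(x)=\frac1\pi\int_0^\infty e^{-xu}e^{-cu^\alpha}\sin(au^\alpha)\,du,\qquad x\ge0.
\end{equation}

\begin{lemma}\label{lemDensity}
Let $F(x)=\int_0^\infty e^{-|x|u}\alpha u^\alpha e^{-u^\alpha}du$. Then $f\asymp F$ and $|xf'(x)|\lesssim f(x)$. The pdf of $\alpha\log|X|$ at $z$ is $\lesssim e^{-|z|}$, and it is bounded below on compact sets uniformly in $(\alpha,\rho)$.
\end{lemma}

\begin{prf}
A change of variable gives $F(x)\le F(x/k)\le k^{3/2}F(x)$ for $k\ge1$. Let $m(du)=\alpha u^\alpha e^{-cu^\alpha}du$. For $x\ge0$,
$$\int e^{-xu}m(du)=c^{-1-1/\alpha}F(c^{-1/\alpha}x)\asymp F(x).$$
Thus \eqref{eqLaplace} yields $f\lesssim F$ and $|xf'(x)|\lesssim F(x/2)\lesssim F(x)$.

For the lower bound, note that $\alpha u^\alpha\le1+b$ implies $au^\alpha\le\pi(1-b^2)$, and hence $\sin(au^\alpha)\gtrsim\alpha u^\alpha$. Under the normalized measure $m$, the variable $cu^\alpha$ has a gamma law with shape $1+1/\alpha$. Therefore
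\begin{equation}\label{eqConc}
\alpha u^\alpha\rw1\quad\mbox{in probability under the normalized $m$, as }\alpha\rw0.
\end{equation}
Multiplying $m$ by the decreasing function $e^{-xu}$ can only reduce the proportion of mass in $\{\alpha u^\alpha>1+b\}$. This proves $f\gtrsim F$ for all $\alpha$ below some $\alpha_1>0$. On the compact set $\alpha\in[\alpha_1,\frac12]$, $\rho\in[b,1-b]$, $x\in[0,\infty]$, the ratio $f/F$ is continuous and positive, with value $a/(\pi\alpha)$ at infinity. So it is bounded below there too.

Finally, with $\tau=e^{-z}$, the pdf of $\alpha\log|X|$ is comparable to $\int_0^\infty e^{-u}\tau u^\alpha e^{-\tau u^\alpha}du$. This is $\lesssim\min(\tau,1/\tau)$, and it is bounded below when $\tau$ lies in a compact subset of $(0,\infty)$.
\end{prf}

Let $\ell$ be the score vector of one observation for the derivatives $(\alpha\partial_\alpha,\partial_\rho,\alpha^{-1}\sigma\partial_\sigma)$, so that $\Delta_n=n^{-1/2}\sum_i\ell(y_i)$. Let $P_{\eta,v}$ be the law of $\by$ at the local parameter \eqref{eqLocal}, and let $Z_n(\eta,v)=dP_{\eta,v}/dP_{0,0}$. We only consider values of $\eta$ that correspond to points of $\Theta$. Unmarked probabilities and expectations refer to the true parameter.

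\begin{lemma}\label{lemLAN}
We have $\mbE|\ell(X)|^4\lesssim1$. If $(\alpha,\rho)$ converges in $[0,\frac12]\times[b,1-b]$, then there is a matrix $J_0$ such that $\Delta_n$ converges in law to $\mathcal N(0,J_0)$ and, for each $\eta$,
\begin{equation}\label{eqLAN}
\log Z_n(\eta,0)=\eta^\top\Delta_n-\tfrac12\eta^\top J_0\eta+o_P(1).
\end{equation}
In particular, $P_{\eta,0}$ is contiguous to $P_{0,0}$. If $\alpha\rw0$, then $J_0=J$. In that case, for each $\eps>0$ there is a function $\ell^\eps(x)=\chi(\sgn(x),|x|^{-\alpha})$ such that $\limsup\mbE|\ell-\ell^\eps|^2\le\eps$, where $\chi(\pm,\cdot)$ are fixed smooth functions with compact support in $(0,\infty)$.
\end{lemma}

\begin{prf}
At scale $\sigma$, formula \eqref{eqLaplace} holds with $u^\alpha$ replaced by $\tau=(\sigma u)^\alpha$. Put $k=e^{-c\tau}\sin(a\tau)$. Then
$$\tau\partial_\tau k=-\tau e^{-c\tau}\sin(a\tau-\pi\alpha\rho),\qquad|\partial_\rho k|\le\pi\alpha\tau e^{-c\tau},\qquad\alpha\partial_\alpha k=(\log\tau)\,\tau\partial_\tau k+\rho\,\partial_\rho k,$$
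where the last derivative is taken at fixed $u$. All three are $\lesssim\alpha\tau e^{-c\tau}w(\tau)$ in absolute value, with $w(\tau)=(1+\tau)(1+|\log\tau|)$. H\"older's inequality and Lemma \ref{lemDensity} give $|\ell(x)|^4f(x)\lesssim\int e^{-xu}w(u^\alpha)^4m(du)$. The integral of the right hand side over $x>0$ equals $\int w(\tau)^4e^{-c\tau}d\tau\lesssim1$.

The pdf of $(\sgn(X),|X|^{-\alpha})$ at $(+,\tau)$ is
$$p(\tau)=\int_0^\infty e^{-u}e^{-c\tau u^\alpha}\frac{\sin(a\tau u^\alpha)}{\pi\alpha\tau}\,du.$$
It extends to a positive $C^1$ function of $(\alpha,\rho,\tau)\in[0,\frac12]\times[b,1-b]\times(0,\infty)$, which equals $\rho e^{-\tau}$ at $\alpha=0$. In these variables,
$$\ell_3=1+\tau\partial_\tau\log p,\qquad\ell_2=\partial_\rho\log p,\qquad\ell_1=1+\ell_3\log\tau+\alpha\partial_\alpha\log p.$$
Express all laws in the variables $(\sgn(x),|x|^{-\alpha})$ defined by the true $\alpha$. For bounded $\eta$ we have $|x/\sigma'|^{-\alpha'}=\tau^{1+o(1)}e^{o(1)}$. Hence the pdf $p_\eta$ and its score converge pointwise to limits $p_*$ and $\ell_*$ that do not depend on $\eta$.

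By Scheff\'e's lemma and the fourth moment bound, the score multiplied by $\sqrt{p_\eta}$ converges in $L^2$. Integrating along the segment from $0$ to $\eta$ gives $\sqrt n(\sqrt{p_\eta}-\sqrt{p_0})\rw\frac12\eta^\top\ell_*\sqrt{p_*}$ in $L^2$. Le Cam's expansion (see the proof of \cite[Theorem 7.2]{vdV}) and Lyapunov's central limit theorem now give \eqref{eqLAN}.

At $\alpha=0$ the sign is independent of the exponential variable $\tau$. The scores are $\ell_1=1+(1-\tau)\log\tau$, $\ell_3=1-\tau$, and $\ell_2=1/\rho_0$ or $-1/(1-\rho_0)$ according to the sign. Their covariance matrix is $J$. The last claim follows by approximating $\ell_*$ in $L^2(p_*)$.
\end{prf}

\section{Proof of Theorem \ref{thHellinger}}\label{apHellinger}

The function $h$ is even and subadditive. It is also nondecreasing on $[0,\infty)$. Indeed, the level sets of $\sqrt f$ are nested intervals, and for two nested intervals $I,I'$ the length of $I\cap(I'+r)$ is nonincreasing in $r\ge0$. Integrating over the levels shows that $\int\sqrt{f(x)f(x-r)}\,dx$ is nonincreasing.

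Given $r>0$, put
$$t=r^{-\alpha},\qquad G(x)=re^tf(rx),\qquad g_v(x)=\sqrt{f(x-rv)/f(x)}-1.$$
Then $h^2(rv)=\mbE g_v(X)^2=e^{-t}\|\sqrt{G(\cdot-v)}-\sqrt G\|_2^2$.

\begin{lemma}\label{lemLocal}
Consider a sequence of triples $(\alpha,\rho,r)$ such that $\alpha$ converges, $\rho\rw\rho_0$, $t\rw\infty$ and $\alpha t\rw s\in[0,\infty]$. Define $H$ by \eqref{eqH}. The following statements hold for all fixed $v\in\mbR$, $M>0$ and $\eps>0$.
\begin{enumerate}
\item[(i)] The ratio $h^2(r)/D_\alpha(r)$ is bounded away from $0$ and $\infty$ along the sequence.
\item[(ii)] If $s>0$, then $h^2(rv)/h^2(r)\rw|v|^{2H}$.
\item[(iii)] If $s>0$ and $\alpha\rw0$, then $\mbE[g_v(X)^2;|X|^{-\alpha}\le M]=o(h^2(r))$.
\item[(iv)] If $s\ge1$ and $\alpha\rw0$, then $\mbE[g_v(X)^2;|g_v(X)|>\eps]=o(h^2(r))$.
\item[(v)] If $0<s<1$, then $G$ converges pointwise on $x\ne0$ to a positive multiple $\nu_0$ of $\nu$, and $\sqrt{G(\cdot-v)}-\sqrt G\rw\sqrt{\nu_0(\cdot-v)}-\sqrt{\nu_0}$ in $L^2(\mbR)$.
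\end{enumerate}
\end{lemma}

\begin{prf}
Constants may depend on $s$ and $v$. Suppose first that $s<3/2$, which forces $\alpha\rw0$. For $u>0$,
\begin{equation}\label{eqKey}
e^{t(1-u^\alpha)}\le u^{-\alpha t}\qquad\mbox{and}\qquad e^{t(1-u^\alpha)}\rw u^{-s}.
\end{equation}
By \eqref{eqLaplace}, for $x>0$,
\begin{equation}\label{eqG}
G(x)=\frac1\pi\int_0^\infty e^{-xu}e^{t-ctu^\alpha}\sin(atu^\alpha)\,du,\qquad\left|e^{t-ctu^\alpha}\sin(atu^\alpha)\right|\lesssim\alpha t\,u^{-q},
\end{equation}
where $q=c\alpha t-\alpha\sim\alpha t$. It follows that
\begin{equation}\label{eqGbounds}
|G'(x)|\lesssim|x|^{q-2},\qquad\mbox{and}\qquad G(x)\lesssim\alpha t\,|x|^{q-1}\ \mbox{ if }s<1.
\end{equation}
The exponent $q$ depends on the sign of $x$, which plays no role below. Dominated convergence in the numerator of $D_\alpha$ gives
\begin{equation}\label{eqD}
D_\alpha(r)\sim\frac{e^{-t}}{(3-2s)B},\qquad B=\int_0^1e^{t(1-u^\alpha)}du.
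\end{equation}
Here $B\rw1/(1-s)$ if $s<1$, and $B\rw\infty$ if $s\ge1$ by Fatou's lemma.

\emph{Case 1: $s=0$.} By \eqref{eqGbounds}, $P(|X|\le3r)\lesssim e^{-t}$. By Lemma \ref{lemDensity},
$$P(|X|\le r/2)\gtrsim\int_{1/r}^\infty(1-e^{-ru/2})\,\alpha u^{\alpha-1}e^{-u^\alpha}du\gtrsim e^{-t}.$$
Thus, eventually and with constants that depend only on $b$,
\begin{equation}\label{eqSmall}
P(|X|\le r/2)\asymp P(|X|\le3r)\asymp e^{-t},\qquad G(x)\lesssim\alpha t\,|x|^{-3/4}\quad(|x|\ge1).
\end{equation}
The law shifted by $r$ gives mass $o(e^{-t})$ to $[-r/2,r/2]$, so $h^2(r)\gtrsim e^{-t}$. Since $|xG'(x)|\lesssim G(x)$, we have
\begin{equation}\label{eqTail}
\left(\sqrt{G(x-v)}-\sqrt{G(x)}\right)^2\lesssim G(x)/x^2\qquad(|x|\ge2|v|).
\end{equation}
Together with \eqref{eqSmall}, this gives $h^2(r)\lesssim e^{-t}$ and proves (i).

\emph{Case 2: $0<s<1$.} Dominated convergence in \eqref{eqG} yields $G(x)\rw\pi^{-1}\Gamma(1-s)\sin(\pi s\rho_0)x^{s-1}$ for $x>0$, and the analogous limit for $x<0$. The bounds \eqref{eqGbounds} and \eqref{eqTail} then give (v). By homogeneity, $e^th^2(rv)\rw C|v|^s$ with $0<C<\infty$. This proves (i) and (ii). The event in (iii) is $\{|X|/r\ge(t/M)^{1/\alpha}\}$, so (iii) follows from the convergence in $L^2$.

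\emph{Case 3: $1\le s<3/2$.} Integration by parts gives $B=1+\alpha t\int_0^1u^\alpha e^{t(1-u^\alpha)}du$. Hence, by Lemma \ref{lemDensity},
$$G(\pm1)\asymp\alpha t\int_0^\infty e^{-u}u^\alpha e^{t(1-u^\alpha)}du\asymp B\rw\infty.$$
The same lemma shows that $G(1)/G$ is uniformly bounded on each bounded interval.

The Fourier transform of $G$ converges pointwise to $|u|^{-s}e^{i\pi s(\rho_0-1/2)\sgn(u)}$. By \eqref{eqKey}, its modulus is $\lesssim|u|^{-\bar c\alpha t}$. Since $1/2<s<3/2$, Plancherel's theorem and dominated convergence show that $G(\cdot-v)-G$ converges in $L^2$ to a function $k_v$ with
$$\|k_v\|_2^2=\frac1{2\pi}\int|e^{iuv}-1|^2|u|^{-2s}du=C|v|^{2s-1},\qquad0<C<\infty.$$
By \eqref{eqGbounds}, $G(x)/G(\sgn(x))\rw1$ locally uniformly on $x\neq0$. Moreover $G(-1)/G(1)\rw1$, because $G(\cdot-3)-G$ is bounded in $L^2[1,2]$. Therefore
\begin{equation}\label{eqCusp}
2\sqrt{G(1)}\left(\sqrt{G(\cdot-v)}-\sqrt G\right)\rw k_v
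\end{equation}
in $L^2$ of every bounded interval.

To control the tails, fix $s_1\in(s,3/2)$. We claim that, eventually,
\begin{equation}\label{eqFisherTail}
G'(x)^2+G(1)\,G'(x)^2/G(x)\lesssim|x|^{2s_1-4}\qquad(|x|\ge1).
\end{equation}
The first term is covered by \eqref{eqGbounds}, and so is the second if $G(x)\ge G(\sgn(x))/2$. Otherwise,
$$G(1)\lesssim|G(x)-G(\sgn(x))|\lesssim|x|^{s_1-1},\qquad G'(x)^2/G(x)\lesssim|G'(x)/x|\lesssim|x|^{s_1-3},$$
and the claim follows again.

The bound \eqref{eqFisherTail} is integrable, so \eqref{eqCusp} holds in $L^2(\mbR)$. Thus $h^2(rv)\sim C|v|^{2s-1}e^{-t}/(4G(1))$. With \eqref{eqD}, this proves (i) and (ii). The convergence in $L^2(\mbR)$ gives (iii) as before. It also gives (iv), because $g_v(rx)\rw0$ for almost every $x$.

\emph{Case 4: $s\ge3/2$ and $\alpha\rw0$.} Let $v\ne0$. By Plancherel's theorem,
$$S(v):=\int(f(x-rv)-f(x))^2dx=\frac4{\pi r}\int_0^\infty\sin^2(uv/2)\,e^{-2\bar ctu^\alpha}du.$$
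Fix $0<\eps<1$. The inequality $u^\alpha\ge\eps^\alpha(1+\alpha\log(u/\eps))$ shows that, eventually, $\int_\eps^\infty e^{-2\bar ctu^\alpha}du\le\eps e^{-2\bar ct\eps^\alpha}$. On the other hand,
$$\int_0^\eps u^2e^{-2\bar ctu^\alpha}du=\eps^3e^{-2\bar ct\eps^\alpha}\int_0^1u^2e^{2\bar ct\eps^\alpha(1-u^\alpha)}du.$$
The last integral diverges by Fatou's lemma, since the lower limit of its integrand is at least $1/u$. Hence only $u<\eps$ matters, for any $\eps$, and
$$S(v)\sim\frac{v^2A}{\pi r},\qquad A=\int_0^1u^2e^{-2\bar ctu^\alpha}du\asymp\int_0^1u^2e^{-2tu^\alpha}du.$$

Introduce a second scale $R$ by $T=R^{-\alpha}=5/(4\alpha)$, so that $r/R\rw0$. By \eqref{eqLaplace}, $|f(x)-f(0)|\lesssim\int\min(1,xu)\,m(du)$ for $x>0$. When $\alpha u^\alpha\le9/8$ we have $Ru\le(9/10)^{1/\alpha}$. Therefore \eqref{eqConc} gives
\begin{equation}\label{eqFlat}
\sup_{|x|\le3R}|f(x)/f(0)-1|\rw0.
\end{equation}
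Next, apply \eqref{eqFisherTail} at the scale $R$. It shows that the region $|x|>2R$ contributes $O(r^2R^{-3}e^{-2T})$ both to $S(v)$ and to $f(0)h^2(rv)$. This contribution is $o(A/r)$, because
$$\frac Ar\ge r^2R^{-3}e^{-2T}\int_0^{R/r}u^2e^{2T(1-u^\alpha)}du$$
and the integrand converges to $u^{-1/2}$.

Together with \eqref{eqFlat}, we obtain $h^2(rv)\sim v^2A/(4\pi rf(0))$, which is (ii). The events in (iii) and (iv) are eventually contained in $\{|X|>2R\}$, so these statements follow too. Finally,
$$f(0)\asymp\Gamma(1+1/\alpha)=\int_0^\infty e^{-u^\alpha}du\sim\int_0^{1/r}e^{-u^\alpha}du$$
by the concentration of the gamma law. This proves (i).

\emph{Case 5: $\alpha$ has a positive limit.} Then $r\rw0$ and $s=\infty$. The functions $f$ and $f'$ converge locally uniformly, and $f'^2/f\lesssim\min(1,x^{-2})$ along the sequence. So $h^2(rv)\sim Ir^2v^2/4$, where $0<I<\infty$ is the Fisher information of the limit pdf. Also $D_\alpha(r)\asymp r^2$.
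\end{prf}

We can now prove the theorem. By Lemma \ref{lemLocal}(i) and a subsequence argument, there is $t_0$ such that $h^2(r)\asymp D_\alpha(r)$ uniformly over $t\ge t_0$. For $t\le t_0$ we have $D_\alpha(r)\asymp1$ and $2\ge h^2(r)\ge h^2(t_0^{-1/\alpha})\gtrsim1$. This proves (a).

For (b), suppose that $\alpha\rw0$ and $\alpha t\rw s<\infty$. The substitution $z=u^\alpha$ and Laplace's principle give
$$-\alpha\log D_\alpha(r)\rw\max_{0<z\le1}(\log z-sz)-\max_{0<z\le1}(3\log z-2sz)=\psi(s).$$
Take $r=r_n$, for which $D_\alpha(r_n)\asymp1/n$ and $t\rw\infty$. Consider a subsequence on which $\alpha$ converges and $\alpha t\rw s\in[0,\infty]$. If $s<\infty$, the last display gives $\kappa=\psi(s)$. If $s=\infty$ and $\alpha\rw0$, the monotonicity of $h$ gives $\kappa\ge\psi(s')$ for every finite $s'$. If $\alpha$ has a positive limit, then $s=\kappa=\infty$. In every case $s=\psi^{-1}(\kappa)$. \hfill$\Box$

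\section{Proof of Theorem \ref{thRates}}\label{apRates}

The total variation distance between two $n$-fold product laws is at most $\sqrt n$ times the Hellinger distance between their factors. Part (b) therefore follows from Theorem \ref{thHellinger} for the location, and from the moment bound in Lemma \ref{lemLAN} for the other coordinates.

For part (a), it is enough to show that $\Pi(nL>K_n|\by)\rw0$ in probability for every $K_n\rw\infty$ and every sequence of true parameters. By passing to subsequences, we may assume that $\alpha$ and $\rho$ converge and that $\alpha\log n\rw\kappa\in[0,\infty]$. We treat $\eta$ by Le Cam's testing method \cite[Chapter 10]{vdV}, and the location by Pitman's invariance argument \cite{Pitman}.

Let $p_{\eta,\mu'}(\by)$ be the likelihood and let $q_\eta(\by)=\int p_{\eta,\mu'}(\by)\,d\mu'$. Then $q_\eta$ is the pdf of the differences $(y_i-y_1)_{i\ge2}$. The posterior pdf of $\eta$ is proportional to $Q_\eta=q_\eta/q_0$.

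\begin{lemma}\label{lemNuisance}
The posterior is a.s. proper for $n\ge6$. Moreover, $(\int Q_\eta d\eta)^{-1}=O_P(1)$, and $\Pi(|\eta|>K_n|\by)\rw0$ in probability whenever $K_n\rw\infty$.
\end{lemma}

\begin{prf}
Following \cite{Zolotarev}, we form $N=\lfloor n/3\rfloor$ independent copies of $V=(y_2+y_3)/2-y_1$. Under $\theta'$, the variable $V$ is stable with parameters $(\alpha',\tilde\rho,\sigma'w^{1/\alpha'},0)$. Writing $\phi=\pi\alpha'(\rho'-\frac12)$, we have
$$w=|2^{1-\alpha'}e^{-i\phi}+e^{i\phi}|\asymp1,\qquad\tan\left(\pi\alpha'(\tilde\rho-\tfrac12)\right)=\frac{2^{1-\alpha'}-1}{2^{1-\alpha'}+1}\tan\phi.$$
The fraction lies in $[\frac16,\frac13]$. Hence $\tilde\rho\in[b,1-b]$, and $\rho'$ is a smooth function of $(\alpha',\tilde\rho)$, including at $\alpha'=0$.

Put $Y=\alpha\log|V|$, $\lambda=\alpha'/\alpha$ and $z=\alpha\log\sigma'$. By Lemma \ref{lemDensity}, the pdf of $Y$ at $y$ is $\lesssim\lambda e^{-\lambda|y-z|}$. For any two disjoint compact intervals $I_1,I_2$, there are therefore $C_1,c_1>0$ such that
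\begin{equation}\label{eqWindow}
\min_jP_{\eta,0}(Y\in I_j)\le\Upsilon(\lambda,z):=C_1\lambda e^{-c_1\lambda(1+|z|)}.
\end{equation}
The function $\Upsilon$ is integrable on $(0,\infty)\times\mbR$, and it is arbitrarily small outside large compact subsets. It follows that $\int q_\eta d\eta$ has a finite integral over the set of differences with $Y_1\in I_1$ and $Y_2\in I_2$. Countably many such sets cover almost all the data, so the posterior is proper.

For $|\eta|\le\eps$ we have $\mbE|Q_\eta-1|\lesssim\eps$, by the moment bound in Lemma \ref{lemLAN}. The admissible part of this ball has volume $\gtrsim\eps^3$. Thus $\int Q_\eta d\eta\gtrsim\eps^3$ with probability $1-O(\eps)$.

The logarithmic moments of a stable law \cite{Zolotarev} are
$$\mbE\log|X|=\gamma_E(\alpha^{-1}-1),\qquad\mathrm{Var}\log|X|=\frac{\pi^2}6(\alpha^{-2}-1)+\pi^2\rho(1-\rho).$$
Under $\theta'$, the event $V>0$ therefore has probability $\tilde\rho$, and $Y$ has mean and variance
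$$z+\frac{\log w+\gamma_E(1-\alpha')}{\lambda}\qquad\mbox{and}\qquad\frac{\pi^2}6(\lambda^{-2}-\alpha^2)+\pi^2\alpha^2\tilde\rho(1-\tilde\rho).$$
From these three quantities we recover $\lambda$, then $\rho'$, and then $z$. When $(\lambda,z)$ lies in a compact set $\mathcal C$ containing $(1,0)$, these maps are Lipschitz uniformly in $\alpha$. So $\Psi=(1_{\{V>0\}},Y,Y^2)$ satisfies $|\mbE_{\eta,0}\Psi-\mbE\Psi|\gtrsim|\eta|/\sqrt n$ on $\mathcal C$. Its fourth moments are bounded there.

Take $I_1=[-2,-1]$ and $I_2=[1,2]$. By Lemma \ref{lemDensity}, $P(Y\in I_j)\ge p_0$ for some $p_0=p_0(b)>0$. Let $\mathcal A$ be the event that each $I_j$ contains at least $p_0N/2$ copies of $Y$, and that the sample mean of $\Psi$ is within $M/\sqrt n$ of $\mbE\Psi$. Then $P(\mathcal A^c)\lesssim M^{-2}+1/n$.

Choose $\mathcal C$ so that $\Upsilon^{p_0/4}\le1/4$ outside it. For large $n$ and parameters outside $\mathcal C$, \eqref{eqWindow} gives $P_{\eta,0}(\mathcal A)\le2^N\Upsilon^{p_0N/2}\le2^{-N}\Upsilon$. Inside $\mathcal C$, Markov's inequality for the fourth moment gives $P_{\eta,0}(\mathcal A)\lesssim|\eta|^{-4}$ when $|\eta|\ge CM$. The event $\mathcal A$ depends only on the differences. Hence, for $K\ge CM$,
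$$\mbE\left[1_{\mathcal A}\int_{|\eta|>K}Q_\eta d\eta\right]=\int_{|\eta|>K}P_{\eta,0}(\mathcal A)\,d\eta\lesssim\frac1K+n^{3/2}2^{-N}.$$
Since $M$ is arbitrary, the lower bound on $\int Q_\eta d\eta$ completes the proof.
\end{prf}

\begin{lemma}\label{lemTransfer}
Let $E_{n,\eta}\subset\mbR^n$ be jointly measurable sets with $P_{\eta,0}(E_{n,\eta})\rw0$ for each $\eta$. Then $\Pi(\by-\mu'\in E_{n,\eta}\,|\,\by)\rw0$ in probability.
\end{lemma}

\begin{prf}
The variable $q_0(\by)^{-1}\int1\{\by-\mu'\in E_{n,\eta}\}\,p_{\eta,\mu'}(\by)\,d\mu'$ depends only on the differences, whose pdf is $q_0$. Its expectation is therefore $P_{\eta,0}(E_{n,\eta})$. By bounded convergence, its integral over $|\eta|\le K$ tends to zero in mean. Lemma \ref{lemNuisance} controls the normalizing constant and the region $|\eta|>K$.
\end{prf}

\begin{lemma}\label{lemPair}
Let $\kappa=0$, and order the observations so that $|x_1|<\cdots<|x_n|$. Then $|x_2|^{-\alpha}=\log n+O_P(1)$. In probability, $x_1/x_2\rw0$ and $\sum_{k\ge3}|x_2/x_k|\rw0$. Moreover, $P(\{x_1,x_2\}=\{y^-,y^+\})\rw1$.
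\end{lemma}

\begin{prf}
Fix $M$, and define $r<R$ by $r^{-\alpha}=\log n+M$ and $R^{-\alpha}=\log n-M$. By \eqref{eqSmall}, $nP(|X|\le r)\asymp e^{-M}$ and $nP(|X|\le R)\asymp e^M$. So $[-R,R]$ contains $O_P(1)$ observations. For large $M$, the event $r<|x_1|<|x_2|\le R$ has probability arbitrarily close to one.

Applying \eqref{eqSmall} at the scales $|x|$ and $R$ gives, uniformly,
$$nf(x)\le o(1)\,|x|^{-1}\quad(r\le|x|\le R),\qquad nf(x)\le o(1)\,R^{-1}|x/R|^{-3/4}\quad(|x|\ge R).$$
Consequently, for any fixed $K$, each of the following has expectation $o(1)$:
\begin{itemize}
\item the number of pairs $i\ne j$ with $r\le|y_i|\le R$ and $|y_i|\le|y_j|\le K|y_i|$;
\item the sum of $R/|y_i|$ over the observations with $|y_i|>R$;
\item the number of pairs outside $[-R,R]$ with $|y_i-y_j|\le2R$, whose expectation is at most $4R\int_{|x|>R}(nf)^2dx$.
\end{itemize}
The first two bounds give the claims about the ratios. The first and the third show that, with high probability, every pair other than $\{x_1,x_2\}$ is more than $2|x_2|$ apart.
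\end{prf}

\begin{lemma}\label{lemEstimator}
For every $K_n\rw\infty$ there are translation equivariant statistics $\hat\mu$, which may depend on the true $(\alpha,\rho,\sigma)$, such that $P(nh^2(\hat\mu)>K_n)\rw0$.
\end{lemma}

\begin{prf}
If $\kappa=0$, take $\hat\mu=y^-$. By Lemma \ref{lemPair}, Theorem \ref{thHellinger} and \eqref{eqD}, with probability tending to one we have $nh^2(\hat\mu)\lesssim n\exp(-|x_2|^{-\alpha})=O_P(1)$.

Let $\kappa>0$, $s=\psi^{-1}(\kappa)$ and $s_0=\min(s,1)/2$. By Lemma \ref{lemLocal}(ii) and a subsequence argument, there is $t_1$ such that
$$h^2(2r)\ge2^{s_0/2}h^2(r)\qquad\mbox{whenever }r^{-\alpha}\ge t_*:=\max(t_1,s_0/\alpha).$$
Put $U=t_*^{-1/\alpha}/r_n$. By Theorem \ref{thHellinger}(b), $U\rw\infty$ and eventually $U\ge(3/2)^{1/\alpha}$. Iterating the last inequality and using the monotonicity of $h$, we get
\begin{equation}\label{eqGrowth}
nh^2(r_nv)\gtrsim\min(|v|,U)^{s_0/2}\qquad(|v|\ge1).
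\end{equation}

Fix $\eps\in(0,1)$. Let $\hat\mu$ maximize $\Lambda(x)=\prod_{i\ge2}f(y_i-x)/f(y_i)$ over the points $x\in y_1+\eps r_n\mathbb Z$ with $|x-y_1|\le\eps^{-1/\alpha}$, breaking ties by position. The denominator does not affect the maximizer, so $\hat\mu$ is equivariant. The grid has at most $1+2\eps^{-1}U(t_*/\eps)^{1/\alpha}\le\exp(C_\eps\log^2U)$ points. By Lemma \ref{lemDensity}, with probability $1-O(\eps)$ it contains a point $x_0$ with $|x_0|\le\eps r_n$.

Condition on $y_1$. We have $\mbE(\sqrt{\Lambda(x_0)}-1)^2\le nh^2(\eps r_n)\rw\eps^{2H}/4$. So $\Lambda(x_0)\ge1/4$ with probability at least $1-\eps^{2H}-o(1)$. For any $x$, Markov's inequality for $\sqrt{\Lambda(x)}$ gives $P(\Lambda(x)\ge1/4)\le2e^{-(n-1)h^2(x)/2}$. By \eqref{eqGrowth} and a union bound, for every integer $K\ge1$,
$$P(|\hat\mu|>Kr_n)\lesssim\eps+\eps^{2H}+\eps^{-1}\sum_{j\ge K}e^{-c_1j^{s_0/2}}+e^{C_\eps\log^2U-c_1U^{s_0/2}}+o(1).$$
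Since $4nh^2(Kr_n)\le K^2$, the lemma follows by letting $\eps\rw0$ sufficiently slowly.
\end{prf}

By contiguity, the conclusion of Lemma \ref{lemEstimator} also holds under each $P_{\eta,0}$. Equivariance and Lemma \ref{lemTransfer} then give $\Pi(nh^2(\hat\mu-\mu')>K_n|\by)\rw0$ in probability. Finally, $h(\mu')\le h(\hat\mu)+h(\hat\mu-\mu')$ and $nL\asymp|\eta|^2+nh^2(\mu')$. Together with Lemma \ref{lemNuisance}, this proves part (a). \hfill$\Box$

\section{Proof of Theorem \ref{thLimit} and Corollary \ref{corBvM}}\label{apLimit}

The convergence of $\Delta_n$ is part of Lemma \ref{lemLAN}. For $\kappa>0$ we use the likelihood ratio method of \cite{IH}, and we apply Lemma \ref{lemLocal} with $r=r_n$.

\emph{Step 1: the likelihood ratio for the location, $\kappa>0$.} Fix real numbers $v_1,\ldots,v_k$ and $u_1,\ldots,u_k$. Write $g_j=g_{v_j}(X)$ and $U=2\sum_ju_j\log(1+g_j)$. The characteristic function of $(\log Z_n(0,v_j))_j$ at $(u_j)_j$ is $(\mbE e^{iU})^n$. Since $\mbE(2g_j+g_j^2)=0$,
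$$n\mbE(e^{iU}-1)=n\mbE\,\Xi(g),\qquad\Xi(g)=e^{iU}-1-i\sum_ju_j(2g_j+g_j^2),\qquad|\Xi(g)|\lesssim|g|^2.$$

Suppose that $\kappa\ge1$. Near zero, $\Xi(g)=-2i\sum_ju_jg_j^2-2(\sum_ju_jg_j)^2+O(|g|^3)$. By Lemma \ref{lemLocal}(iv), the remainder contributes $o(1)$ to $n\mbE\,\Xi(g)$. By Lemma \ref{lemLocal}(ii) and polarization,
$$4n\mbE[g_jg_l]\rw\tfrac12\left(|v_j|^{2H}+|v_l|^{2H}-|v_j-v_l|^{2H}\right).$$
So the finite-dimensional laws of $\log Z_n(0,v)$ converge to those of $W_H(v)-|v|^{2H}/2$.

Suppose that $0<\kappa<1$. Lemma \ref{lemLocal}(v) and the identity $4nh^2(r_n)=1$ give $ne^{-t}G\rw\nu$. The convergence in $L^2$ and the bound on $\Xi$ allow us to pass to the limit under the integral. Moreover, $\nu(\cdot-v)-\nu$ is integrable and has integral zero. Therefore
$$n\mbE\,\Xi(g)\rw\int\left(\exp\left\{i\sum_ju_j\log\frac{\nu(x-v_j)}{\nu(x)}\right\}-1\right)\nu(x)\,dx.$$
By Campbell's formula, this is the logarithm of the characteristic function of $(\log Z(v_j))_j$. The product defining $Z$ converges because $\int_{|x|>1}\nu(x)|x|^{-1}dx<\infty$.

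In both cases $Z(v)>0$ a.s. and $\mbE Z(v)=1$. By Le Cam's first lemma, $P_{0,v}$ and $P_{0,0}$ are mutually contiguous.

\emph{Step 2: independence.} For any vector $w$,
$$n\mbE\left|(e^{iU}-1)(e^{iw^\top\ell/\sqrt n}-1)\right|\lesssim\sqrt n\,\mbE\left[|g|\,|\ell|\right].$$
On $\{|X|^{-\alpha}\le M\}$, the right hand side is $o(1)$ by Lemma \ref{lemLocal}(iii). On the complement it is $\lesssim P(|X|^{-\alpha}>M)^{1/4}\lesssim M^{-1/4}$, by Lemmas \ref{lemDensity} and \ref{lemLAN}. Hence it tends to zero. The joint characteristic function factorizes in the limit, so $\Delta$ and $Z$ are independent.

\emph{Step 3: factorization of the likelihood.} Let $\Delta_n(v)=n^{-1/2}\sum_i\ell(y_i-r_nv)$. Applying \eqref{eqLAN} under $P_{0,v}$ and using contiguity, we get
$$\log\frac{Z_n(\eta,v)}{Z_n(0,v)}=\eta^\top\Delta_n(v)-\tfrac12\eta^\top J\eta+o_P(1).$$
To replace $\Delta_n(v)$ by $\Delta_n$, define $\Delta_n^\eps(v)=n^{-1/2}\sum_i[\ell^\eps(y_i-r_nv)-\mbE\ell^\eps(X)]$. Under $P_{0,v}$, its mean square distance from $\Delta_n(v)$ is at most $\eps+o(1)$.

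Under $P_{0,0}$, the variance of $\Delta_n^\eps(v)-\Delta_n^\eps(0)$ tends to zero. Indeed, $\ell^\eps$ is bounded, $|x\,\partial_x\ell^\eps(x)|\le C_\eps$, and $r_n/X\rw0$ in probability. The mean of this difference is $\sqrt n\,\mbE[\ell^\eps(2g_{-v}+g_{-v}^2)]$, which tends to zero by Lemma \ref{lemLocal}(iii). Letting $\eps\rw0$ slowly and using contiguity again, we obtain
\begin{equation}\label{eqFactor}
Z_n(\eta,v)-e^{\eta^\top\Delta_n-\eta^\top J\eta/2}Z_n(0,v)\rw0\qquad\mbox{in probability.}
\end{equation}

\emph{Step 4: parts (a) and (b) for $\kappa>0$.} The variables $Z_n(\eta,v)$ and their limits in law have mean one, so they are uniformly integrable for each $(\eta,v)$. On the event $|\Delta_n|\le M$, the difference in \eqref{eqFactor} therefore tends to zero in mean. Its mean absolute value there is bounded uniformly over compact sets of $(\eta,v)$. Hence its $L^1$ norm on each cube $[-K,K]^4$ tends to zero in probability.

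Next, by the monotonicity of $h$,
$$\sup_{|v-v'|\le\eps}\mbE|Z_n(0,v)-Z_n(0,v')|\le2\sqrt n\,h(\eps r_n)\rw\eps^H.$$
The limit $Z$ satisfies the same bound by Fatou's lemma. Approximation by step functions and Steps 1--2 show that $(\Delta_n,Z_n(0,\cdot))$ converges in law to $(\Delta,Z)$ in $\mbR^3\times L^1[-K,K]$. This proves (a) and (b) with all distributions conditioned on a cube.

By Theorem \ref{thRates} and \eqref{eqGrowth}, the expected posterior mass of $[-K,K]^4$ is eventually at least $1-\eps$ if $K$ is large. The same bound then holds for the limit conditioned on any larger cube. Letting the larger cube grow shows that $\int Z<\infty$ a.s. Letting $K\rw\infty$ removes the conditioning.

\emph{Step 5: part (a) for $\kappa=0$.} By Lemma \ref{lemPair}, with probability tending to one,
$$\sum_i|\ell^\eps(y_i-y^-)-\ell^\eps(y_i)|\le C_\eps\Big(1+\sum_{k\ge3}|x_2/x_k|\Big)=O_P(1).$$
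Letting $\eps\rw0$ slowly gives a statistic $\tilde\Delta_n=\Delta_n+o_P(1)$ that depends only on the differences.

The ratio $Q_\eta$ is the conditional expectation of $Z_n(\eta,0)$ given the differences. By \eqref{eqLAN} and uniform integrability, $Q_\eta-\exp(\eta^\top\tilde\Delta_n-\eta^\top J\eta/2)$ tends to zero in mean on the event $|\tilde\Delta_n|\le M$. We integrate over cubes as in Step 4 and conclude with Lemma \ref{lemNuisance}.

\emph{Step 6: part (c).} When $\alpha\rw0$ and $\alpha t\rw0$, dominated convergence in \eqref{eqG} gives $G(1)/(\alpha t)\rw\rho_0$ and $G(-1)/(\alpha t)\rw1-\rho_0$. Lemma \ref{lemPair} and the bound $|(\log f)'(x)|\lesssim1/|x|$ show that moving the location from $0$ to $x_2-x_1$ multiplies the likelihood by
$$\frac{f(2x_1-x_2)}{f(x_2)}\prod_{k\ge3}\frac{f(x_k-x_2+x_1)}{f(x_k)}=\frac{f(-x_2)}{f(x_2)}\,(1+o_P(1)).$$
Put $\omega=(1-\rho_0)/\rho_0$. The factor above is $\omega+o_P(1)$ if $x_2>0$, and $1/\omega+o_P(1)$ if $x_2<0$.

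Let $d=y^+-y^-$ and fix a small $\eps>0$. With probability tending to one, the true parameter satisfies one of the two conditions
\begin{align*}
|\mu'-y^-|&\le\eps d\quad\mbox{and}\quad p_{\eta,\mu'+d}(\by)\ge(\omega-\eps)\,p_{\eta,\mu'}(\by),\\
|\mu'-y^+|&\le\eps d\quad\mbox{and}\quad p_{\eta,\mu'-d}(\by)\ge(1/\omega-\eps)\,p_{\eta,\mu'}(\by).
\end{align*}
The conditions are invariant under changes of scale, and each fixed $\eta$ defines a sequence with $\alpha'\log n\rw0$ and $\rho'\rw\rho_0$. So the same statement holds under every $P_{\eta,0}$. By Lemma \ref{lemTransfer}, the posterior probability that one of the conditions holds tends to one.

Let $\pi_\pm=\Pi(|\mu'-y^\pm|\le\eps d\,|\,\by)$. Since the prior is translation invariant,
$$\pi_-+\pi_+=1-o_P(1),\qquad\pi_+\ge(\omega-\eps)\pi_--o_P(1),\qquad\pi_-\ge(1/\omega-\eps)\pi_+-o_P(1).$$
Hence $\pi_-=\rho_0+O(\eps)+o_P(1)$. As $\eps$ is arbitrary, (c) follows. \hfill$\Box$

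\medskip
\emph{Proof of Corollary \ref{corBvM}.} The set of Gaussian pdfs is closed in $L^1$ and invariant under affine changes of variable, and the distance to it is continuous. For $\kappa>0$, part (b) therefore reduces the question to whether $Z/\int Z$ is a.s. a Gaussian pdf.

This is the case if $\kappa\ge\kappa_*$, since $H=1$. If $1\le\kappa<\kappa_*$, then $H<1$ and the third difference of $\log Z$ at $0,1,2,3$ is a non-degenerate Gaussian variable. So the continuous function $\log Z$ is a.s. not quadratic. If $0<\kappa<1$, then $Z$ has a pole at every $\xi_j$. If $\kappa=0$, the two-point law in part (c) is not a weak limit of Gaussian laws. \hfill$\Box$

\end{document}
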